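# Decay Rate versus Controller Orders for the Rayleigh Beam under Two Event-triggered Boundary Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a clamped Rayleigh beam under event-triggered moment and force feedback, with each of the two collocated gains replaced by a finite-dimensional linear compensator. We consider the energy decay rates that hold, with a common overshoot constant, for all small triggering thresholds. For compensators of orders $n_1,n_2$, the best such rate is shown to equal $\min\{n,\,m\log n\}$ up to absolute factors, where $m=1+\min(n_1,n_2)$ and $n=2+\max(n_1,n_2)$. Without the force it is $4\log n+O(\log\log n)$. Thus a large rate $\delta$ costs about $e^{\delta/4}$ controller states with the moment alone. A force law with $O(\delta/\log\delta)$ states reduces the total to $O(\delta)$.

## 1. Introduction

An event-triggered controller transmits a measurement only when the previous one has become too inaccurate. Such schemes have been analysed for boundary damping of waves (Baudouin et al., 2023) and for abstract systems with bounded input and output operators (Baudouin and Ervedoza, 2025; Baloul et al., 2026). Wang et al. (2026) treat the Rayleigh beam

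$$w_{tt}+w_{xxxx}-w_{xxtt}=0,\qquad 0<x<1,\ t>0,\tag{1}$$

with boundary conditions

$$w(0,t)=w_x(0,t)=0,\qquad w_{xx}(1,t)=U_1(t),\qquad w_{xtt}(1,t)-w_{xxx}(1,t)=U_2(t).\tag{2}$$

They feed samples of $y_1=w_{xt}(1,\cdot)$ to the moment $U_1$ and samples of $y_2=w_t(1,\cdot)$ to the force $U_2$, with the aim of reaching a prescribed decay rate. We ask which rates this two-loop structure can reach, and what the second loop contributes.

For exponential stability, the moment alone is enough (Rao, 1996). Particular dynamic laws for this beam were studied by Wehbe (2006), and observer-based controllers for boundary control systems by Fkirine and Paunonen (2026). Finite-dimensional stabilizing controllers are classically obtained by rational approximation (Curtain and Zwart, 1995, Ch. 9). We know of no earlier bounds that relate the best rate of (1)–(2) to the controller orders. We give upper and lower bounds that match, up to absolute factors, for every pair of orders.

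Section 2 states the results and Section 3 proves them. Section 4 gives two examples, and Section 5 concludes.

## 2. Main results

The energy space is $\mathcal H=\{(w,v)\in H^2(0,1)\times H^1(0,1):w(0)=w'(0)=v(0)=0\}$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

For $i=1,2$, consider the real control laws

$$\dot\xi_i=\mathsf A_i\xi_i+\mathsf b_i\hat y_i,\qquad U_i=-\mathsf c_i\xi_i-\mathsf d_i\hat y_i,\qquad \hat y(t)=y(t_k)\ \text{ on }[t_k,t_{k+1}),\tag{3}$$

with $\mathsf d_1\neq-1$. The *order* of law $i$ is $\dim\xi_i$. The instants are generated by the mechanism of Wang et al. (2026): $t_0=0$ and

$$t_{k+1}=\inf\Big\{t\ge t_k:\ \max_i|y_i(t)-y_i(t_k)|^2\ge\beta E(t)+\beta_0E(0)e^{-2\theta t}\Big\},\tag{4}$$

where

$$E=\frac12\int_0^1(w_t^2+w_{xt}^2+w_{xx}^2)\,dx+\frac12\big(|\xi_1|^2+|\xi_2|^2\big).$$

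Their controller is the case in which both orders are zero.

**Remark 1.** A jump of $U_1$ causes an equal jump of $y_1$. We take all signals right-continuous, so that the error vanishes just after each event. The condition $\mathsf d_1\ne-1$ makes the resulting equation for $y(t_k)$ solvable.

We say that the laws (3) *achieve the rate* $\delta>0$ if there are $\mathcal G,\theta,\beta^*>0$ with the following property. For all $\beta,\beta_0\in(0,\beta^*]$ and every nonzero initial state with $(w,w_t)\in\mathcal H\cap(H^3\times H^2)$, the instants $t_k$ do not accumulate and

$$E(t)\le\mathcal Ge^{-\delta t}E(0),\qquad t\ge0.\tag{5}$$

Let $\delta^*(n_1,n_2)$ be the supremum of the rates achieved by laws of orders at most $n_1,n_2$. Let $\delta^\circ(d)$ be the supremum when $U_2=0$ and the moment law has order at most $d$.

**Theorem 1.** *For all integers $n_1,n_2\ge0$, with $m=1+\min(n_1,n_2)$ and $n=2+\max(n_1,n_2)$,*

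$$c\min\{n,\ m\log n\}\le\delta^*(n_1,n_2)\le C\min\{n,\ m\log n\}.$$

**Theorem 2.** *As $d\to\infty$, $\ \delta^\circ(d)=4\log d+O(\log\log d)$.*

**Remark 2.** A large rate $\delta$ is reached with $O(\delta)$ states in either loop and $O(\delta/\log\delta)$ states in the other. At least $c\delta$ states are always needed. If their total is polynomial in $\delta$, each loop needs at least a constant multiple of $\delta/\log\delta$. If one loop has bounded order, the other needs exponentially many states. By Lemma 3.2, both theorems also hold for continuous feedback, $\hat y=y$.

**Remark 3.** The estimate of Wang et al. (2026) is of the type (5), with $\mathcal G$ bounded as $\beta,\beta_0\to0$. Their formula for $\delta$ has the denominator $1-3\lambda$ and can be arbitrarily large, whereas $\delta^*(0,0)<\infty$. The discrepancy arises where $-E$ is bounded in terms of their Lyapunov functional $V$. The available bound is $-E\le -V/(1+3\lambda)$.

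**Remark 4.** The compensators need not be stable or passive, and $\mathcal G,\beta^*$ depend on them. The upper bounds do not cover laws that couple the two channels, or estimates valid only at a particular threshold.

## 3. Proof of main results

We reduce the problem to the zeros of a characteristic function. Write $\Pi_\sigma=\{\operatorname{Re}s>-\sigma\}$, $a^2=s^2+2s$ and $b^2=s^2-2s$.

The equation $\phi''''-s^2\phi''+s^2\phi=0$ has characteristic roots $\pm\kappa,\pm\nu$, where $\kappa=(a+b)/2$ and $\nu=(a-b)/2$. For $s\ne0,\pm2$, its clamped solutions are spanned by $\sinh(\kappa x)/\kappa-\sinh(\nu x)/\nu$ and its derivative. Cramer's rule gives the transfer function from $U$ to $y$:

$$H=\frac1{N_0}\begin{pmatrix}N_1&W\\W&N_2\end{pmatrix},\qquad N_1N_2-N_0N_3=W^2,\tag{6}$$

where

$$\begin{aligned}
N_0&=\frac{s+1}{s+2}\cosh a+\frac{s-1}{s-2}\cosh b-\frac4{s^2-4},\\
N_1&=s\Big(\frac{\sinh a}a+\frac{\sinh b}b\Big),\qquad N_2=\frac{\sinh a}a-\frac{\sinh b}b,\\
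N_3&=\frac{\cosh a}{s+2}-\frac{\cosh b}{s-2}+\frac4{s^2-4},\qquad W=\frac{\cosh a}{s+2}+\frac{\cosh b}{s-2}-\frac{2s}{s^2-4}.
\end{aligned}$$

These five functions are entire. For $|s|>2$, take the branches $a=s+1+O(1/s)$ and $b=s-1+O(1/s)$. Up to errors $O(e^{|\operatorname{Re}s|}/|s|)$,

$$N_0\approx2\cosh1\cosh s,\quad N_1\approx2\cosh1\sinh s,\quad N_2,N_3\approx0,\quad sW\approx2\cosh1\cosh s-2.\tag{7}$$

Write $K_i=\mathsf d_i+\mathsf c_i(s-\mathsf A_i)^{-1}\mathsf b_i=p_i/q_i$, with $q_i=\det(s-\mathsf A_i)$, and $K=\operatorname{diag}(K_1,K_2)$. By a Schur complement, the eigenvalues of the loop with $\hat y=y$ are the zeros of

$$F=q_1q_2N_0\det(I+HK)=\sum_{j=0}^3g_jN_j,\qquad g=(q_1q_2,\ p_1q_2,\ q_1p_2,\ p_1p_2).$$

Call a nonzero polynomial vector $g$ *admissible* if $g_0g_3=g_1g_2$. For any $g$, put $F_g=\sum g_jN_j$ and $\|g\|=\max_j\max_{|s|=1}|g_j|$. For $|s|>2$,

$$F_g=A_+e^s+A_0+A_-e^{-s},\tag{8}$$

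where

$$A_0=\frac{4(g_3-g_0)}{s^2-4},\qquad A_\pm=\alpha_\pm e^{\pm(a-s)}+\gamma_\pm e^{\pm(b-s)},$$

$$2\alpha_\pm=\frac{(s+1)g_0+g_3}{s+2}\pm\frac{sg_1+g_2}a,\qquad 2\gamma_\pm=\frac{(s-1)g_0-g_3}{s-2}\pm\frac{sg_1-g_2}b.$$

We identify the indices $\pm$ with $\pm1$. Each $A_j=A_j[g]$ is a linear form in $g$ with coefficients analytic at infinity, and there $A_\pm$ reduces to $(g_0\pm g_1)\cosh1$. The map $g\mapsto(\alpha_\pm,\gamma_\pm)$ is invertible, and expansion gives

$$g_0g_3-g_1g_2=(s+2)\alpha_+\alpha_--(s-2)\gamma_+\gamma_-+\frac{(g_3-g_0)^2}{s^2-4}.\tag{9}$$

In (8), $A_-$ represents the usual echo, which returns after time 2. The term $A_0$ is a weaker echo that returns after time 1. It vanishes exactly when $K_1K_2=1$, so the moment alone cannot remove it.

Six lemmas precede the proofs of the theorems.

**Lemma 3.1.** *The function $N_0+N_1$ has no zero in some $\Pi_c$, and $|N_0|+|N_1|\ge ce^{|\operatorname{Re}s|}$ on $\mathbb C$.*

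**Proof.** The zeros of $N_0+N_1$ are the eigenvalues for $U=(-y_1,0)$, under which $\dot E=-|y_1|^2$. A zero with $\operatorname{Re}s\ge0$ is therefore imaginary, and its mode has $y_1=0$. It is nonzero because $(N_0+N_1)(0)=2$. Hence $\phi'(1)=\phi''(1)=\phi'''(1)=0$.

For such $s$ the characteristic roots are $\pm u,\pm iv$ with $v>u>0$. So $\phi$ is a multiple of $v^2\cosh u(1-x)+u^2\cos v(1-x)$, and $\phi(0)=0$ forces $\phi=0$. By (7) there are only finitely many zeros in $\Pi_1$, which gives the first claim.

The zeros of $N_0$ are imaginary, since the free beam conserves energy. Thus $N_0$ and $N_1$ have no common zero, and (7) gives the second claim. $\square$

**Lemma 3.2.** *Let $\sigma>0$. If $F$ has no zero in $\Pi_\sigma$, the laws (3) achieve every rate $\delta<2\sigma$. If they achieve the rate $2\sigma$, then $F$ has no zero in $\Pi_\sigma$.*

**Proof.** Constants in this proof may depend on the laws and the rates.

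*Well-posedness.* The beam is a collocated second-order system with skew-adjoint generator $\mathcal A$ and control operator $\mathcal B$. By (7),

$$H(s)=\operatorname{diag}(\tanh s,0)+O(1/|s|),\qquad\operatorname{Re}s\ge1.\tag{10}$$

Such a system is well-posed when its transfer function is bounded on a vertical line in the right half-plane (Ammari and Tucsnak, 2001; Guo and Luo, 2002). Feedback preserves well-posedness when $(I+HK)^{-1}$ is bounded on some right half-plane (Weiss, 1994). This holds here because $\mathsf d_1\ne-1$.

So the closed loop with input $\tilde y=y-\hat y$ is well-posed. Let $T(t)$ be its semigroup. The resolvent of its generator is compact, being a finite-rank perturbation of the open-loop resolvent.

*Necessity.* Suppose that (5) holds. Then (4) shows that $\tilde y\to0$ uniformly as $\beta,\beta_0\to0$. By density of the initial states, $\|T(t)\|^2\le\mathcal Ge^{-\delta t}$. This proves the second claim.

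*Decay of $T$.* Let $F$ have no zero in $\Pi_\sigma$, and fix $\delta/2<\sigma'<\sigma$. By (7) and Hurwitz's theorem, $(1+\mathsf d_1)e^s+(1-\mathsf d_1)e^{-s}$ has no zero in $\Pi_\sigma$. Hence $1/\det(I+HK)=q_1q_2N_0/F$ is bounded for large $s\in\overline{\Pi_{\sigma'}}$.

By the resolvent identity, $(s-\mathcal A)^{-1}$, $(s-\mathcal A)^{-1}\mathcal B$, $\mathcal B^*(s-\mathcal A)^{-1}$ and $H(s)$ are $O(1+|\operatorname{Re}s|^{-1})$ there. So the closed-loop resolvent is $O(1+|\operatorname{Re}s|^{-r})$ for some integer $r$.

It is also analytic in $\Pi_\sigma$. On a disc $|s-i\omega|\le\sigma'$, multiply it by $(1+(s-i\omega)^2/\sigma'^2)^r$. This factor has modulus $(2|\operatorname{Re}s|/\sigma')^r$ on the boundary, so the maximum principle bounds the resolvent near the imaginary axis as well. A bounded resolvent on $\Pi_{\sigma'}$ gives $\|T(t)\|\le Ce^{-\sigma't}$ by the Gearhart–Prüss theorem (Prüss, 1984).

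*Triggering.* Put $u_0=w_{xx}(1,0)$. Subtracting the static deflection $u_0x^2/2$ places the initial beam state in $D(\mathcal A)$ and replaces $U_1$ by $U_1-u_0$. By the Paley–Wiener theorem, the remainder in (10) acts as convolution with an $L^2_{\rm loc}$ kernel. Hence, for $\hat y\in L^2_{\rm loc}$,

$$y=f-\operatorname{diag}(\mathsf d_1,0)\hat y.$$

Here $f$ is a continuous function depending causally on $\hat y$, plus multiples of $U_1(t-2j)-u_0$ for $1\le j\le t/2$. This determines each sample $y(t_k)$ uniquely. It also gives $\tilde y=f-f(t_k)$ on $[t_k,t_{k+1})$, and $t_{k+1}>t_k$ by right-continuity.

Take $\theta>\delta/2$. As long as the solution is defined, well-posedness and the decay of $T$ give

$$e^{\delta t}E(t)\le CE(0)+C\sup_{\tau\le t}e^{\delta\tau}|\tilde y(\tau)|^2.$$

Since $|\tilde y|^2\le2\beta E+2\beta_0E(0)e^{-2\theta t}$, estimate (5) follows with one $\mathcal G$ for all small $\beta,\beta_0$.

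Suppose that $t_k\uparrow t^*<\infty$. Then $\tilde y$ is bounded, so $\hat y\in L^2(0,t^*)$ and $f$ has a left limit at $t^*$. This contradicts $|f(t_{k+1})-f(t_k)|^2\ge\beta_0E(0)e^{-2\theta t^*}$. $\square$

The next lemma limits how well rational laws can cancel an echo.

**Lemma 3.3.** *Let $g$ be admissible of degree at most $d$, with $d\ge1$. On $|s|\ge4$ one has $A_j=r_je^{h_j}$, where $h_j$ is analytic with $|h_j|\le Cd$, and $r_j$ is rational of degree at most $Cd$ with finite poles in $\{0,\pm2\}$. Moreover $r_\pm\not\equiv0$, and*

$$|A_\pm(s)|\ge|s|^{-Cd}\|g\|\tag{11}$$

*whenever $|s|\ge4$ and $s$ is at distance at least $1$ from the zeros of $r_\pm$.*

**Proof.** The claim for $A_0$ is clear. Assume $\|g\|=1$.

A loop around $-2$ changes the sign of $a$ only, and a loop around $2$ changes that of $b$ only. Thus each of $A_+e^s$ and $A_-e^{-s}$ continues analytically to all four functions

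$$\alpha_\epsilon e^{\epsilon a}+\gamma_{\epsilon'}e^{\epsilon'b},\qquad\epsilon,\epsilon'\in\{+,-\}.$$

Suppose these four linear forms vanish at $s=3$ on some vector of $\mathbb C^4$. Then $\alpha_\pm=te^{\mp a}$ and $\gamma_\pm=-te^{\mp b}$ for some $t$, so the vector is $t$ times a real one. By (9), $|g_0g_3-g_1g_2|\ge4|t|^2$ for this vector. The forms therefore have no common nonzero root on the cone $g_0g_3=g_1g_2$.

By compactness, the largest of the four has modulus at least $c|g(s)|$ on a fixed small disc about $3$. So one of them is at least $C^{-d}$ somewhere on that disc.

Join this disc to $|s-6|\le1$ by fixed chains of discs that avoid $0,\pm2$ and realize the continuations. All branches are bounded by $C^d$ along the chains. The three-circles theorem, applied disc by disc, gives $\max_{|s-6|\le1}|A_\pm|\ge C^{-d}$.

The function $f(z)=z^dA_\pm(1/z)$ is analytic for $|z|<1/2$. It is at most $C^d$ on $|z|\le2/5$ and at least $C^{-d}$ at some point of $|z|\le1/5$. By Jensen's formula, it has at most $Cd$ zeros $z_l$ in $|z|\le1/3$. The maximum principle and the Borel–Carathéodory inequality give $f=e^h\prod(z-z_l)$, with $|h|\le Cd$ on $|z|\le1/4$.

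Take $r_\pm=s^d\prod(1/s-z_l)$. At the points specified in (11), each factor $1/s-z_l$ has modulus at least $1/(2|s|^2)$. $\square$

**Lemma 3.4.** *If $g$ is admissible of degree at most $d$, with $d\ge1$, and $F_g$ has no zero in $\Pi_\sigma$, then $\sigma\le Cd$.*

**Proof.** Suppose that $\sigma/d\to\infty$ along a sequence. We pass to subsequences freely.

*One term of (8) dominates.* Each nonzero $r_j(\sigma z)$ is a constant times a product and quotient of $O(d)$ factors $(z-z_0)/\max(1,|z_0|)$. Hence, on $\mathbb C\setminus\{0\}$,

$$\sigma^{-1}\log|A_j(\sigma z)|=c_j+o(1)\quad\text{in }L^1_{\rm loc},$$

and the corresponding upper bound holds locally uniformly. We put $c_0=-\infty$ if $A_0\equiv0$. Rescale $g$ so that $\max c_j=0$, and let the $c_j$ converge in $[-\infty,0]$. Then

$$\sigma^{-1}\log|F_g(\sigma z)|\to\max_j\,(c_j+j\operatorname{Re}z)\quad\text{a.e.}$$

The functions on the left are harmonic and locally bounded above in $\operatorname{Re}z>-1$. By Harnack's inequality, the convergence there is locally uniform and the limit is harmonic. So one index $\ell$ attains the maximum on the whole half-plane. This forces $c_j\le c_\ell-|j-\ell|$.

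The vector $G=ge^{\ell s}/F_g$ is analytic on $|s|\le\sigma/2$ and satisfies $G_0G_3=G_1G_2$. Since $\sum_jA_j[G]e^{(j-\ell)s}=1$, we obtain

$$A_j[G]=\mathbf 1_{j=\ell}+O(e^{-\sigma/3})\qquad\text{on }|s|=\sigma/2.\tag{12}$$

*$G$ is close to a fixed germ.* Let $\mathcal M$ be the field of germs meromorphic at infinity. Over $\mathcal M$, the equations $A_+=A_0=A_-=0$ read

$$\gamma_\pm=-e^{\pm(a-b)}\alpha_\pm,\qquad\alpha_++\alpha_-=\gamma_++\gamma_-.$$

Their solutions form the line spanned by the vector $v$ with $\alpha_+=1$ and $\alpha_-=-e^{a-b}$. By (9), $v_0v_3-v_1v_2=-4e^{a-b}\neq0$.

A fixed nonzero element of $\mathcal M$ has modulus between two powers of $\sigma$ on the circle. So (12) gives $G=G^0+tv+O(e^{-\sigma/4})$, where $G^0\in\mathcal M^4$ is fixed, $A_j[G^0]=\mathbf 1_{j=\ell}$, and $t$ is continuous on the circle. The relation $G_0G_3=G_1G_2$ then puts $t$ within $e^{-c\sigma}$ of a root of a fixed monic quadratic over $\mathcal M$.

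If the discriminant is zero, that root lies in $\mathcal M$. Otherwise the two roots are separated by a power of $\sigma$, so $t$ follows one of them around the whole circle. That root is then single-valued and again lies in $\mathcal M$. In both cases $G=G^*+O(e^{-c\sigma})$ on the circle, where $G^*\in\mathcal M^4$ is fixed and

$$G^*_0G^*_3=G^*_1G^*_2,\qquad A_j[G^*]=\mathbf 1_{j=\ell}.$$

*Contradiction.* For each integer $r\ge0$, the integral of $s^rG$ over the circle vanishes. Letting $\sigma\to\infty$ shows that all negative Laurent coefficients of $G^*$ vanish. So $G^*$ is an admissible polynomial vector with $A_+\equiv0$ or $A_-\equiv0$, contrary to Lemma 3.3. $\square$

The following lemma is a version, uniform in the degree, of the classical location of root chains (Bellman and Cooke, 1963).

**Lemma 3.5.** *Let $g$ and $\sigma$ be as in Lemma 3.4, with $d\ge2$, and let $Z$ be a set of $O(d)$ points. Let $\rho\ge1$ and $R\ge C\rho d\log d$. There is $s_0\in i[R,2R]$, at distance at least $1$ from $Z$ and from the zeros of $r_\pm$, such that every root of*

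$$A_+(s_0)\zeta^2+A_0(s_0)\zeta+A_-(s_0)=0\tag{13}$$

*with $\big|\log|\zeta|\big|\le\rho$ satisfies $|\zeta|\le e^{1-\sigma}$.*

**Proof.** List the points of $Z$ and the zeros and poles of the nonzero $r_j$, with multiplicity, as $z_1,\dots,z_L$, where $L=O(d)$. Remove from $[R,2R]$ the points within $R/(4L)$ of some $\operatorname{Im}z_l$. Averaging over what remains gives $s_0$ with

$$\sum_l|s_0-z_l|^{-1}\le Cd\log d/R.$$

Together with $|h_j'|\le Cd/R$, this gives $A_j(s)=A_j(s_0)(1+O(\epsilon))$ on $|s-s_0|\le\rho+5$. Here $\epsilon=\rho d\log d/R$ is as small as we wish.

Choose $s_1$ with $e^{s_1}=\zeta$ and $|\operatorname{Im}(s_1-s_0)|\le\pi$, and put $B_j=A_j(s_0)\zeta^j$. Then $\sum B_j=0$, so for $|z|\le1$,

$$F_g(s_1+z)=(e^z-1)(B_+-B_-e^{-z})+O\big(\epsilon(|B_+|+|B_-|)\big).$$

The main term cannot vanish on both circles $|z|=1/2$ and $|z|=1$. By compactness, it is at least $c(|B_+|+|B_-|)$ on one of them. Rouché's theorem gives a zero of $F_g$ within distance 1 of $s_1$. Hence $\log|\zeta|-1\le-\sigma$. $\square$

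For the construction we use Carleson's corona theorem with polynomial bounds (Garnett, 1981, Ch. VIII). If $f_1,f_2$ are analytic in a half-plane and $\epsilon\le|f_1|+|f_2|\le1$, then $uf_1+vf_2=1$ for some analytic $u,v$ bounded by $C\epsilon^{-C}$. We blend this solution with a high-frequency design by means of a maximally flat filter (Herrmann, 1971).

**Lemma 3.6.** *For every $\Lambda\ge1$ there is $\Lambda'\ge4$ with the following property. Let $\sigma\ge1$ and $\Lambda'\sigma\le\Omega\le e^{\Lambda\sigma}$, and let $0\le k<M\le\Lambda\sigma$ be integers. Let $X,Y$ be real entire functions, and let $\tilde q,\tilde p$ be real polynomials of degree $M-k$ with equal leading coefficients. Assume that*

*(a) $e^{-\Lambda\sigma}\le|e^{-s}|\,(|X|+|Y|)/|s+\Omega|^k\le e^{\Lambda\sigma}$ on $\Pi_{2\sigma}$;*

*(b) $|e^{-s}(\tilde qX+\tilde pY)-s^M|\le\varepsilon|s+\Omega|^M$ on $\Pi_\sigma$, where $\varepsilon\,(\Lambda'\sigma/M)^Me^{\Lambda'\sigma^2/\Omega}\le1/4$.*

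*Then $qX+pY$ has no zero in $\Pi_\sigma$ for some real polynomials $q,p$ with the same leading term and degree at most $\Lambda'\Omega$.*

**Proof.** Constants here depend on $\Lambda$. Put $(\mathcal X,\mathcal Y)=e^{-s}(s+\Omega)^{-k}(X,Y)$. By (a) and the corona theorem, $u\mathcal X+v\mathcal Y=1$ on $\Pi_{2\sigma}$ with $|u|,|v|\le e^{C\sigma}$. By symmetrization we may take $u,v$ real.

Set

$$\eta=\frac\Omega{s+\Omega},\qquad z=\frac{s+4\sigma-\Omega}{s+\Omega}.$$

The variable $z$ is affine in $\eta$ and maps $\Pi_{2\sigma}$ onto the unit disc. Let $u_J,v_J$ be the Taylor polynomials of degree $J$ in $z$. Cauchy's estimates and the Schwarz lemma give

$$|u_J\mathcal X+v_J\mathcal Y-1|\le(J+2)e^{C\sigma}|z|^J.\tag{14}$$

Let $\psi$ be the Taylor polynomial of degree $L-1$ of $(1-\eta)^{-M}$, and put $\chi=1-(1-\eta)^M\psi$. On $\Pi_\sigma$ we have $|\eta|\le e^{2\sigma/\Omega}\le2$, so

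$$|\psi|\le\binom{M+L}Me^{2L\sigma/\Omega},\qquad|\chi|\le7^{M+L}.\tag{15}$$

The polynomial $\chi$ vanishes to order $L$ at $\eta=0$ and is at most $8^M$ on $|\eta|\le3/4$. Hence $|\chi|\le8^M(2/3)^L$ where $|\eta|\le1/2$. At points of $\Pi_\sigma$ with $|\eta|\ge1/2$,

$$1-|z|^2=\frac{4(\Omega-2\sigma)(\operatorname{Re}s+2\sigma)}{|s+\Omega|^2}\ge\frac\sigma{2\Omega},$$

so $|z|^J\le e^{-J\sigma/(4\Omega)}$.

Take $L=\lceil C_1\sigma\rceil$ and $J=\lceil C_1^2\Omega\rceil$ with $C_1$ large. Since $\Omega\le e^{\Lambda\sigma}$, the product of $|\chi|$ with the bound (14) is at most $1/4$ in both regions. Define

$$(\hat q,\hat p)=\chi\,(u_J,v_J)+\psi\,(s+\Omega)^{k-M}(\tilde q,\tilde p).$$

For large $\Lambda'$, (b) and (15) give $|\hat q\mathcal X+\hat p\mathcal Y-1|\le1/2$ on $\Pi_\sigma$. Both $\hat q$ and $\hat p$ are polynomials in $\eta$ of degree at most $J+L+M\le\Lambda'\Omega$. They have the same nonzero value at $\eta=0$. Clearing denominators gives $q,p$. $\square$

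**Proof of Theorem 1.** Let $i$ be the loop with the smaller order bound and $i'$ the other. Then

$$F=q_{i'}X+p_{i'}Y,\qquad(X,Y)=q_i\,(N_0,N_{i'})+p_i\,(N_i,N_3).\tag{16}$$

*Step 1: the upper bound.* Suppose that the rate $2\sigma\ge2$ is achieved. Lemmas 3.2 and 3.4 give $\sigma\le Cn$. It remains to show that $\sigma\le Cm\log n$.

Scale $(q_i,p_i)$ so that its maximum modulus on the unit circle is 1. Let $X_j,Y_j$ be the coefficients of $X,Y$ in the decomposition (8), so that $A_j=q_{i'}X_j+p_{i'}Y_j$. The vector

$$(\mu_+,\mu_0,\mu_-)=(X_+,X_0,X_-)\times(Y_+,Y_0,Y_-)$$

depends only on loop $i$ and satisfies $\sum\mu_jA_j=0$. The roots of (13) therefore obey

$$\mu_+-\mu_0(\zeta_1+\zeta_2)+\mu_-\zeta_1\zeta_2=0\quad\text{at }s_0.\tag{17}$$

Since $(X_0,Y_0)=4(-q_i,p_i)/(s^2-4)$, we have

$$\mu_+=-\frac{4(p_iX_-+q_iY_-)}{s^2-4}=-\frac{4A_-[\tilde g]}{s^2-4}.$$

Here $\tilde g$ is obtained from $g$ on replacing $(q_{i'},p_{i'})$ by $(p_i,q_i)$. It is admissible, has degree at most $2m$, and $\|\tilde g\|=1$.

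Let $d$ be the larger of $n_1+n_2$ and a large absolute constant. Apply Lemma 3.5 with $\rho=d^2$ and $R=d^4$, taking for $Z$ the zeros of the factor $r_-$ belonging to $\tilde g$. By (11) for $g$, both roots of (13) satisfy $|\log|\zeta||\le Cd\log d\le\rho$. Hence $|\zeta_1|,|\zeta_2|\le e^{1-\sigma}$.

By (11) for $\tilde g$, $|\mu_+(s_0)|\ge R^{-Cm}$. Also $|\mu_0(s_0)|,|\mu_-(s_0)|\le R^{Cm}$. So (17) gives $e^\sigma\le R^{Cm}$, that is, $\sigma\le Cm\log n$.

*Step 2: cancelling both echoes.* For $g=(1,K_1,1/K_1,1)$ we have $A_0=0$ and $A_-=(1-K_1)\cosh1+O(1/s)$. The implicit function theorem gives real germs $K_1^*$ and $K_2^*=1/K_1^*$, analytic and equal to 1 at infinity, for which $A_-=0$. Let $\tau=1/A_+$ for these gains.

Fix $R_0>2$ such that these germs are analytic on $|s|\ge R_0$ and $W\neq0$ on $|s|=R_0$. Let $k\ge0$ be an integer and let $\Omega$ be large. Put

$$l=k+1,\qquad M=2k+1,\qquad\sigma=\tfrac18\,l\log\Omega,$$

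and assume $\Omega\ge4\sigma$. Write $[\,\cdot\,]$ for the polynomial part at infinity. For $t\in[0,1]$, set

$$q_i=s^k+R_0^k,\qquad p_i=[q_iK_i^*]+t/\Omega,\qquad(\tilde q,\tilde p)=\big[s^M\tau\,q_i^{-1}(1,K^*_{i'})\big].$$

By Cauchy's formula, each discarded Laurent tail is $O(C^l/|s|)$ for $|s|\ge3R_0$. Without the truncations and the term $t/\Omega$, the function $\tilde qX+\tilde pY$ would equal $s^Me^s$. Bilinearity, together with a trivial bound on $|s|\le3R_0$, gives

$$|\tilde qX+\tilde pY-s^Me^s|\le C^l(1+|s|)^k(1+|s|/\Omega)\,e^{|\operatorname{Re}s|}.$$

On $\Pi_{2\sigma}$ we have $|s+\Omega|\ge c(|s|+\Omega)$. Since $e^{4\sigma}=\Omega^{l/2}$, it follows that

$$|e^{-s}(\tilde qX+\tilde pY)-s^M|\le(C\Omega^{-1/2})^l\,|s+\Omega|^M\qquad\text{on }\Pi_{2\sigma}.\tag{18}$$

*Step 3: choice of $t$.* We verify (a) of Lemma 3.6 with an absolute $\Lambda$. The upper bound is immediate. For $|s|\ge\Omega$, the lower bound follows from (18) and $|\tilde q|+|\tilde p|\le(C|s|)^l$.

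Write $V=(X,Y)=V^0+(t/\Omega)V^1$, where $V^1=(N_i,N_3)$. It suffices to find $t$ such that

$$|V(s)|\ge\Omega^{-Cl}e^{|\operatorname{Re}s|}\qquad\text{for }|s|\le\Omega.\tag{19}$$

Let $Z$ now be the set of zeros of $q_iW$ in $|s|\le\Omega+1$. By (7), it consists of $O(\Omega)$ points in a fixed vertical strip. On $Z$ we have $|V^0|+|V^1|\ge\Omega^{-Cl}$, for the following reasons.

- At a zero of $q_i$, we have $|V^1|\ge c$ by (6) and the choice of $R_0$.
- At a zero of $W$, we have $|q_i|\ge c^l$. The bound follows from Lemma 3.1 and $q_i(N_0,N_{i'})=V^0-[q_iK_i^*]V^1$.

At a given point of $Z$, the set of $t$ for which $|V|\le\epsilon(|V^0|+|V^1|/\Omega)$ has measure $O(\epsilon)$. Taking $\epsilon=c/\Omega$, we find $t$ with $|V|\ge\Omega^{-Cl}$ on all of $Z$. Since $|V'|\le\Omega^{Cl}$ near $Z$, (19) holds within distance $\Omega^{-C'l}$ of $Z$ for some absolute $C'$.

For the remaining points, use $\det(V,V^1)=-q_iW^2$. Let $\Delta=\min\{1,\operatorname{dist}(s,Z)\}$. The equal spacing of the roots of $q_i$ gives $|q_i|\ge2^{-k}\Delta$. The zeros of $\cosh1\cosh s-1$ are simple, so (7) gives

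$$|W|\ge c\,\Delta^Ce^{|\operatorname{Re}s|}/(1+|s|).$$

Together with $|V^1|\le Ce^{|\operatorname{Re}s|}$, this proves (19).

*Step 4: the lower bound.* Fix an absolute $\Lambda\ge8$ for which (a) holds, and take $\Lambda'$ from Lemma 3.6. If $\Lambda'\sigma\le\Omega$ and $\Omega$ is large, then (b) follows from (18), because

$$(C\Omega^{-1/2})^l\,(C\log\Omega)^{2l}\,\Omega^{l/8}\le1/4.$$

For large $n$, choose

$$\Omega=\frac{n_{i'}}{\Lambda'},\qquad l=\min\Big\{m,\ \Big\lfloor\frac{8\Omega}{\Lambda'\log\Omega}\Big\rfloor\Big\}.$$

Lemma 3.6 supplies $(q_{i'},p_{i'})$ of degree at most $n_{i'}$ such that $F$ has no zero in $\Pi_\sigma$. Realize both fractions in companion form. Their orders are within the prescribed bounds, and $\mathsf d_1>0$. Lemma 3.2 gives

$$\delta^*(n_1,n_2)\ge2\sigma\ge c\min\{n,\ m\log n\}.$$

For bounded $n$, use the static gains $(1,0)$ and Lemmas 3.1 and 3.2. $\square$

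**Proof of Theorem 2.** Here $(q_2,p_2)=(1,0)$, so $(X,Y)=(N_0,N_1)$ in (16).

*Upper bound.* Suppose that the rate $2\sigma$ is achieved. For large $d$, apply Lemma 3.5 with $\rho=3\log d$ and $R=d\log^3d$. At infinity, $X_\pm\to\cosh1$ and $Y_\pm\to\pm\cosh1$, while $X_0=-4/(s^2-4)$ and $Y_0=0$. Hence $|\mu_0|\asymp1$ and $|\mu_\pm|\asymp R^{-2}$ in (17).

Some root must satisfy $cR^{-2}\le|\zeta|\le CR^2$. Otherwise one of the three terms of (17) would dominate the others: the first if both roots were smaller, the last if both were larger, and the middle one in the mixed case. This root has $|\log|\zeta||\le\rho$, so $cR^{-2}\le e^{1-\sigma}$. Therefore

$$\delta^\circ(d)\le4\log d+12\log\log d+C.$$

*Lower bound.* The linear equations $A_+=1$ and $A_-=0$ have a real solution $(q^*,p^*)$ analytic at infinity, with $q^*(\infty)=p^*(\infty)\ne0$. Put $(\tilde q,\tilde p)=[s^4(q^*,p^*)]$. Then

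$$\tilde qN_0+\tilde pN_1=s^4e^s+O\big(|s|^2+e^{|\operatorname{Re}s|}\big).$$

Apply Lemma 3.6 with $k=0$, $M=4$, $\Omega=d/\Lambda'$ and $e^\sigma=\Omega^2/\log^5\Omega$. Condition (a) follows from Lemma 3.1. Condition (b) holds for large $d$, with

$$\varepsilon=C\big(e^\sigma\Omega^{-2}+e^{2\sigma}\Omega^{-4}\big)=O(\log^{-5}\Omega).$$

Lemma 3.2 now gives $\delta^\circ(d)\ge4\log d-10\log\log d-C$. $\square$

## 4. Examples

Two direct calculations from (8) illustrate the roles of the gains.

The simulation of Wang et al. (2026) uses $K_1=0.2$ and $K_2=0.1$. Then $A_-/A_+\to2/3$ and $A_0/A_+\to0$, so the eigenvalues approach the line $\operatorname{Re}s=-\frac12\log\frac32$. By Lemma 3.2, these gains achieve no rate above $\log\frac32\approx0.405$.

For $K_1=K_2=1$, the early echo disappears and

$$F=\cosh a+\cosh b+(s+1)\frac{\sinh a}a+(s-1)\frac{\sinh b}b.$$

Here $A_-/A_+\sim-1/(4s^2)$, so the large eigenvalues satisfy $\operatorname{Re}s=-\log|2s|+o(1)$. These unit gains are the leading terms of the ideal gains from Step 2:

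$$K_1^*=1-\frac1{2s^2}+O(s^{-3}),\qquad K_2^*=1+\frac1{2s^2}+O(s^{-3}).$$

In our construction, the smaller compensator matches further terms of its expansion. The larger one also moves the remaining low-frequency eigenvalues.

## 5. Conclusion

For two separate collocated laws and small triggering thresholds, the best decay rate of the Rayleigh beam is $\min\{n,m\log n\}$ up to absolute factors. The force is not needed for exponential stability. However, a dynamic force law lowers the controller order required for a given rate from exponential to linear. The exact constants in Theorem 1, the case of cross-coupled compensators and the largest admissible thresholds remain open.
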